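# Exact Fixed-Time Adaptive Control for Physical Human-Robot Collaboration with Time-Varying Workspace Constraints and a Known Network Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time adaptive neural controllers for physical human-robot collaboration (pHRC) usually bring the tracking error only into a residual set, after a time that depends on the unknown robot. This paper removes both limitations. We assume that an analytic network, such as a Gaussian one, approximates the dynamics, and that bounds are known for the approximation error and the unmeasured disturbance. The admittance reference must keep a known margin from the time-varying workspace boundary and obey known speed and acceleration bounds. No bound on the network weights or the inertia is needed, and no excitation is assumed. For any chosen time $T$, one controller with finite adaptive gain keeps every such robot inside the workspace from every admissible initial state, and makes the tracking error identically zero from time $T$ onward. With additional derivative bounds, the control force can be made continuous. We also prove that a locally bounded controller cannot, in general, dispense with either the error bound or analyticity. The results assume exact state measurement and no actuator limit, and the design constants are obtained by compactness.

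## I. INTRODUCTION

A robot that guides a patient's arm or shares a load with a worker must yield to intended contact and stay inside a region that may change with time. Admittance control meets the first requirement by converting the measured human force into a reference motion [1]. The operator feels the designed mass, damping and stiffness only to the extent that the robot follows this reference. Barrier Lyapunov functions are a standard way to meet the second requirement [2].

It also matters when accurate tracking begins. Fixed-time control bounds the settling time independently of the initial state [3]. Sun, Van, McIlvanna, Nguyen, McLoone, Ceglarek and Ge [4] combined it with admittance control, time-varying integral barrier Lyapunov functions and neural networks (NNs). Their main result, [4, Theorem 2], is a practical fixed-time estimate. Its residual set depends on the ideal weights and the approximation error, and its time bound contains the largest eigenvalue of the unknown inertia matrix. A recent review finds that approximation errors often weaken exact guarantees in this way [5].

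Other methods remove some of these limitations. Funnel, prescribed performance and barrier adaptive controllers achieve a chosen nonzero accuracy without a model [6]–[8]. Recent designs reach such an accuracy at a chosen time, followed by asymptotic convergence [9] or under input saturation with known inertia bounds [10]. Prescribed-time controllers [11], and in particular the model-free funnel controller of Lanza [12], obtain zero error in the limit $t\to T$. Their gains are singular at $T$, and their guarantees concern $[0,T)$. Sliding mode control maintains zero error when a bound on the uncertainty is available [13]. Composite adaptation gives finite-time stability for exactly parameterized systems under excitation conditions [14].

To our knowledge, these methods do not reach zero error by a chosen time and then maintain it when the dynamics have unknown size and are only approximately parameterized. The difficulty is that the controller must find, before time $T$, a gain sufficient for states the robot has not yet visited. We show that a small probing motion and one scalar adaptive parameter suffice. The contributions are as follows.

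1. Compared with [4], [9], [10], the residual error is zero from a time chosen independently of the initial state and the robot. Compared with [11], [12], no gain is singular at $T$ and tracking remains exact afterwards (Theorem 2). We require an analytic basis and known bounds on the approximation error, the disturbance and the reference. With derivative bounds as well, the force is continuous (Theorem 3).
2. Compared with [14], excitation is constructed instead of assumed. One probing motion, arbitrarily small in position and velocity, works for all admissible references (Lemma 1). The control impulse spent on it bounds the dynamics over the whole operating region (Lemma 2).
3. For locally bounded controllers, the error bound cannot be omitted in general, and analyticity cannot be weakened to smoothness. A continuous force law needs more than the error bound (Theorem 4).

Section II states the problem and proves the two lemmas. Section III contains the controllers and their analysis. Section IV treats a two-link arm, and Section V concludes.

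## II. PROBLEM FORMULATIONS AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_j$ for the coordinate vectors. For a curve $y$, let $\|y\|_{C^1}=\max\{\sup\|y\|,\sup\|\dot y\|\}$. The set $\operatorname{Sgn}(s)$ is $\{s/\|s\|\}$ for $s\ne0$ and the closed unit ball for $s=0$.

### A. Robot Dynamic Model

As in [4], the robot is non-redundant and its Jacobian is known and nonsingular. We use the end-effector position $x$ as a coordinate on an open box $X'$ containing $X=\prod_{i=1}^n[-\bar k_i,\bar k_i]$. The Cartesian dynamics are

$$M(x)\ddot x+N(x,\dot x)=u+f_e(t)+d(t). \tag{1}$$

In the notation of [4], $M=M_x$ and $N=C_x\dot x+G_x+F_x$. The control force is $u$. The human force $f_e$ is measured, continuous and bounded. The disturbance $d$ is unmeasured, measurable and bounded.

*Property 1:* The unknown matrix $M$ is $C^1$, symmetric and positive definite on $X'$. The unknown vector $N$ is continuous on $X'\times\mathbb R^n$.

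Put $P(x,v)=\sum_jv_j\,\partial M(x)/\partial x_j$, so that $\dot M=P(x,\dot x)$.

### B. Admittance Control

The reference $x_r$ is generated from the task trajectory $x_d$ by

$$k_{m_i}(\ddot x_{r_i}-\ddot x_{d_i})+k_{b_i}(\dot x_{r_i}-\dot x_{d_i})+k_{k_i}(x_{r_i}-x_{d_i})=f_{e_i}, \tag{2}$$

with positive coefficients. The workspace constraints are $|x_i|<k_{c_i}(t)$. The controller does not know future values of $x_r$ or $k_c$.

*Assumption 1:* The function $k_c$ is $C^1$ with bounded derivative, and $x_r$ is $C^2$. There are known $\delta,\bar v,\bar a>0$ such that, at all times,

$$|x_{r_i}|+3\delta\le k_{c_i}\le\bar k_i,\qquad \|\dot x_r\|\le\bar v,\qquad\|\ddot x_r\|\le\bar a .$$

Since (2) is stable, $\bar v$ and $\bar a$ follow from its initial state and from bounds on the task and the human force.

### C. Radial Basis Function Neural Networks

Let $S_1,\dots,S_l$ be known real-analytic functions of $(x,v)\in X'\times\mathbb R^n$. Gaussian radial basis functions are the main example. Define

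$$\mathcal S=\{W^TS:W\in\mathbb R^l\},\qquad \Omega=X\times\{\|v\|\le\bar v+1\}.$$

By analyticity, the maximum of $|f|$ on $\Omega$ is a norm on $\mathcal S$. Since $\mathcal S$ is finite-dimensional, convergence in this norm implies locally uniform convergence of all derivatives.

*Assumption 2:* Each entry of $M$, $P$ and $N$ differs on $\Omega$ from some element of $\mathcal S$ by at most $\bar\epsilon$. Also, $\|d\|\le\bar\epsilon$.

Every robot satisfies Assumption 2 for some $\bar\epsilon$. Because the weights are unrestricted, knowing $\bar\epsilon$ does not bound the *size* of the robot,

$$\Theta=\max_\Omega\max\{\|M\|,\|P\|,\|N\|\}.$$

***Remark 1:*** Assumption 2 is the approximation hypothesis of [4], written entry by entry. There, a Gaussian network approximates $-G_x-F_x-M_x\dot\alpha-C_x\alpha$. Suppose the kinematics are analytic and that approximation holds on $\Omega$ for $\|\alpha\|,\|\dot\alpha\|\le1$. Fixing $(\alpha,\dot\alpha)$ at $(0,0)$, $(e_j,0)$ and $(0,e_j)$ gives approximations of $G_x+F_x$, $C_x$ and $M_x$. Skew symmetry gives $P=C_x+C_x^T$. Assumption 2 follows after adjoining the products $v_jS_i$ to the basis and multiplying the error by a constant depending on $n$ and $\bar v$.

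### D. Problem Formulation

Fix a deadline $T>0$ and a tolerance $\nu>0$. An initial state is *admissible* if $|x_i(0)|<k_{c_i}(0)$ for all $i$. Its velocity is arbitrary. We seek a controller that respects the constraints at all times, keeps the position and velocity errors within $\nu$ after $2T/5$, and gives $x=x_r$ on $[T,\infty)$.

Set

$$\tau=T/5,\qquad t_j=j\tau,\qquad \mathcal I=[t_2,t_3],\qquad \eta=\min\{\nu/2,\delta,1/2\}.$$

A *design constant* is a number depending only on $n,X,\mathcal S,\delta,\bar v,\bar a,T$ and $\nu$.

Let $\mathcal Y$ consist of the $C^1$ curves $y$ on $\mathcal I$ such that $|y_i|\le\bar k_i-3\delta$, $\|\dot y\|\le\bar v$, and $\dot y$ is $\bar a$-Lipschitz. This set contains the restriction of every reference satisfying Assumption 1. It is compact in $C^1$ by the Arzelà–Ascoli theorem.

The first lemma is in the spirit of Sussmann's universal inputs for analytic systems [15]. Here the signal must work after being added to an unknown reference that need not be analytic. Temporary excitation has also been used for finite-time parameter estimation [16].

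***Lemma 1 (Universal probing motion):*** There is a smooth curve $p$, supported in the interior of $\mathcal I$ and with $\|p\|_{C^1}\le\eta$, that has the following property. Let $f_0,\dots,f_n\in\mathcal S$, with $f_1,\dots,f_n$ independent of $v$. If some $y\in\mathcal Y+p$ satisfies

$$f_0(y,\dot y)+\sum_{j=1}^nf_j(y)\ddot y_j=0\quad\text{a.e. on }\mathcal I, \tag{3}$$

then $f_0=\dots=f_n=0$.

***Proof:*** Say that a family $\mathcal Z$ of curves in $X$ has property $H_m$ if no nonzero $f\in\mathcal S$ and no $y\in\mathcal Z$ satisfy

$$\partial_x^\beta f(y(t),v)=0\quad\text{for all }t\in\mathcal I,\ v\in\mathbb R^n,\ |\beta|\le m. \tag{4}$$

We start from a large $m$ and lower it by adding successively faster oscillations.

*Step 1: There is an $m_*$ such that every family has $H_{m_*}$.* Otherwise, for each $m$ there are a unit element $f^m\in\mathcal S$ and a point $x^m\in X$ with $\partial_x^\beta f^m(x^m,\cdot)=0$ for $|\beta|\le m$. A subsequence converges to a unit element $f$ and a point $x$ with $\partial_x^\beta f(x,\cdot)=0$ for every $\beta$. Analyticity gives $f=0$, a contradiction.

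*Step 2: The oscillations.* Let $B$ be the closed ball of radius $\eta'=\eta/(m_*+1)$ about the origin. For an integer $k\ge\tau$, divide $\mathcal I$ into $k$ equal pieces. In the first half of each piece, let $\dot p_k$ be smooth, compactly supported and $B$-valued, with these properties:

- for each point of a finite $1/k$-net of $B$, it equals that point on some interval;
- for each $j$, its derivative equals $ke_j$ on some interval.

In the second half, repeat this function with the opposite sign. Its primitive $p_k$ with $p_k(t_2)=0$ is supported in the interior of $\mathcal I$. It satisfies $\sup\|p_k\|\le\eta'\tau/k$ and $\|p_k\|_{C^1}\le\eta'$. We add at most $m_*+1$ such curves to $\mathcal Y$, so all curves below stay in $X$.

*Step 3: If $\mathcal Z$ is compact in $C^1$ and has $H_{m+1}$, then $\mathcal Z+p_k$ has $H_m$ for large $k$.* Suppose not. Along a subsequence there are unit elements $f^k\to f$ and curves $y^k\to y$ in $\mathcal Z$ such that $f^k$ satisfies (4) along $y^k+p_k$. Differentiating in $t$, with $v$ fixed, gives

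$$\nabla_x\partial_x^\beta f^k(y^k+p_k,v)\cdot(\dot y^k+\dot p_k)=0,\qquad|\beta|\le m .$$

Given $t\in\mathcal I$ and $\omega\in B$, choose $s_k\to t$ with $\dot p_k(s_k)\to\omega$. Evaluating at $s_k$ and passing to the limit, we obtain

$$\nabla_x\partial_x^\beta f(y(t),v)\cdot(\dot y(t)+\omega)=0 .$$

This holds for all $\omega\in B$, so the gradient vanishes. Equation (4) also passes to the limit. Thus $f$ and $y$ violate $H_{m+1}$.

Applying Step 3 a total of $m_*$ times gives a smooth $p'$ such that $\mathcal Z=\mathcal Y+p'$ has $H_0$. The accelerations of curves in $\mathcal Z$ have a common essential bound $a'$.

*Step 4: The curve $p=p'+p_k$ works for large $k$.* Otherwise, along a subsequence, there are normalized tuples $(f_0^k,\dots,f_n^k)\to(f_0,\dots,f_n)\ne0$ and curves $y^k\to y$ in $\mathcal Z$ such that (3) holds along $y^k+p_k$.

Fix $t$ and $j\ge1$. Choose times $s_k\to t$ at which (3) holds, $\|\ddot y^k\|\le a'$, and $\ddot p_k=ke_j$. Dividing (3) by $k$ and taking the limit gives $f_j(y(t))=0$. By $H_0$, $f_j=0$.

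Next fix $\omega\in B$. Choose such times with $\ddot p_k(s_k)=0$ and $\dot p_k(s_k)\to\omega$ instead. The sum in (3) tends to zero, so $f_0(y(t),\dot y(t)+\omega)=0$. Analyticity in $v$ gives $f_0(y(t),\cdot)=0$ for every $t$. By $H_0$, $f_0=0$. This contradicts the normalization. ∎

We fix this $p$ and extend it by zero outside $\mathcal I$.

***Lemma 2 (Impulse inequality):*** There are design constants $\rho_0\in(0,\eta]$ and $c_0>0$ with the following property. Let $M,N$ satisfy Property 1 and Assumption 2. Let $x$ have absolutely continuous derivative and lie within $C^1$-distance $\rho_0$ of $\mathcal Y+p$. Then

$$\Theta\le c_0\Big(\int_{\mathcal I}\|M(x)\ddot x+N(x,\dot x)\|\,dt+\bar\epsilon\Big). \tag{5}$$

***Proof:*** All curves considered satisfy $(x,\dot x)\in\Omega$, by the choice of $\eta$. Suppose that for every $k$, (5) fails with $c_0=k$ and $\rho_0=\min\{\eta,1/k\}$. Divide the corresponding dynamics by their size. We obtain $M_k,P_k,N_k$ of size one and curves $x^k$ such that

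$$\bar\epsilon_k\to0,\qquad\int_{\mathcal I}\|M_k\ddot x^k+N_k\|\,dt\to0 .$$

The approximating networks are bounded in $\mathcal S$. Along a subsequence, therefore, $(M_k,P_k,N_k)$ converges uniformly on $\Omega$ to a triple $(M,P,N)$ of size one with entries in $\mathcal S$. We may also assume $x^k\to y\in\mathcal Y+p$ in $C^1$.

The limit $M$ is independent of $v$. The derivatives $\partial M_k/\partial x_j=P_k(\cdot,e_j)$ converge uniformly, so $P=\sum_jv_j\,\partial M/\partial x_j$. Along $x^k$,

$$\big[M_k\dot x^k\big]_{t_2}^t=\int_{t_2}^t(P_k\dot x^k-N_k)\,ds+\int_{t_2}^t(M_k\ddot x^k+N_k)\,ds .$$

Pass to the limit and differentiate, using that $\dot y$ is Lipschitz. This gives $M(y)\ddot y+N(y,\dot y)=0$ a.e. Lemma 1, applied to each row, gives $M=0$ and $N=0$. Then $P=0$ as well, although the triple has size one. ∎

Lemma 2 places no condition on the acceleration error. It can therefore be applied to a robot that follows the probing motion only approximately.

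## III. CONTROL DESIGN AND STABILITY ANALYSIS

The controller uses five periods of length $\tau$. The first two make the errors small, the third measures the impulse in (5), and the last two remove the remaining errors. Define

$$g=x_r+p,\qquad z_1=x-g,\qquad z_2=\dot x-\alpha,$$

with the stabilizing function

$$\alpha=\dot g-\lambda z_1+w-b,\qquad b_i=\operatorname{sign}(x_i)\frac{\max\{\delta-\ell_i,0\}^2}{\ell_i},\qquad \ell_i=k_{c_i}-|x_i|. \tag{6}$$

Put $\rho=\rho_0/4$, and choose $\lambda\ge\max\{1,4/\tau\}$ so that $2\lambda\|\bar k\|e^{-\lambda\tau}\le\rho$. Let $w=0$ on $[0,t_4]$ and

$$w(t)=-\frac2\tau\sin^2\!\Big(\frac{\pi t}\tau\Big)e^{-\lambda(t-t_j)}z_1(t_j),\qquad t\in[t_j,t_{j+1}],\quad j\ge4. \tag{7}$$

This is a dead-beat correction related to time-varying delay feedback [17]. It is $C^1$ with locally Lipschitz derivative. The control force is

$$u=-f_e+u_b+u_s,\qquad u_b=-\frac{z_2}{1-\varphi^2\|z_2\|^2},\qquad\varphi(t)=\frac{\min\{t/\tau,1\}}\rho . \tag{8}$$

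Here $u_b$ is a funnel feedback [6]. The term $u_s$ is zero on $[0,t_3]$ and is specified below. The error equations are

$$\dot z_1=-\lambda z_1+w-b+z_2,\qquad M\dot z_2=u_b+u_s+\Delta, \tag{9}$$

where $\Delta=d-N-M\dot\alpha$.

The closed loop is defined where all $\ell_i>0$ and $\varphi\|z_2\|<1$. This domain contains every admissible initial state because $\varphi(0)=0$. Both laws used for $u_s$ give differential inclusions that are measurable in time, locally bounded, and upper semicontinuous in the state with compact convex values. Local solutions therefore exist [18]. All statements below concern every maximal solution.

Parts (a) and (b) of the first theorem follow the usual funnel argument [6], [7]. They need no bound on $\bar\epsilon$.

***Theorem 1:*** Consider (1) under Property 1 and Assumption 1, with the controller (6)–(8) and an admissible initial state. Suppose $u_s$ is essentially bounded on every bounded interval on which the solution exists.

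(a) The solution exists on $[0,\infty)$, has bounded velocity, and satisfies $\inf_t\ell_i(t)>0$ for every $i$. If $u_s$ is essentially bounded on $[0,\infty)$, so is $u$.

(b) For $t\ge t_2$ we have $b=0$, $(x,\dot x)\in\Omega$, and

$$\|z_2\|<\rho,\qquad\|z_1\|\le2\rho/\lambda,\qquad\|\dot z_1\|\le4\rho,\qquad\|\dot\alpha\|\le a_0,$$

where $a_0=\bar a+\max\|\ddot p\|+6\lambda\rho$. In particular, $\|x-x_r\|\le\nu$ and $\|\dot x-\dot x_r\|\le\nu$.

(c) If $z_2=0$ on $[t_j,\infty)$ for some $j\ge4$, then $x=x_r$ on $[t_{j+1},\infty)$.

***Proof:*** (a) Work on an interval of existence $[0,t_m)$ on which $u_s$ is essentially bounded. Constants $C$ may depend on the solution. The error $z_2$ is bounded, by continuity near $0$ and by $\varphi\|z_2\|<1$ afterwards. Since $x,g\in X$, the signals $z_1$, $w$ and $\dot w$ are bounded. Hence $\dot x+b$ is bounded, and

$$\dot\ell_i\ge(\delta-\ell_i)^2/\ell_i-C\qquad\text{whenever }\ell_i<\delta .$$

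Each $\ell_i$ is thus bounded away from zero. It follows that $b$, $\dot x$, $\dot b$, $\dot\alpha$ and $\Delta$ are bounded.

Let $\sigma=\varphi^2\|z_2\|^2$. From (9) and $M^{-1}\succeq I_n/\Theta$,

$$\dot\sigma\le C-\frac{2\sigma}{\Theta(1-\sigma)} .$$

So $\sigma$ is bounded away from one, and $u_b$ is bounded. If $t_m$ is finite, the solution remains in a compact subset of the domain and can be continued. The bounds on $\ell_i$ and $\dot x$ did not use $u_s$, so they hold on $[0,\infty)$. The bound on $u_b$ does too when $u_s$ is essentially bounded there.

(b) We have $|g_i|\le k_{c_i}-2\delta$. Consequently $z_1^Tb\ge0$, and $b=0$ whenever $\|z_1\|\le\delta$. For $t\ge t_1$ we have $\|z_2\|<\rho$, so

$$\tfrac d{dt}\|z_1\|\le-\lambda\|z_1\|+\|w\|+\rho\quad\text{a.e.} \tag{10}$$

Since $\|z_1(t_1)\|\le2\|\bar k\|$, the choice of $\lambda$ gives $\|z_1(t_2)\|\le2\rho/\lambda$. If this bound holds at $t_j$, then $\|w\|\le4\rho/(\lambda\tau)\le\rho$ on the next period, and (10) preserves it. By induction it holds for all $t\ge t_2$.

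Therefore $b=0$, and (9) gives $\|\dot z_1\|\le4\rho$. Also $\|\dot w\|\le(\pi/\tau+\lambda)\rho\le2\lambda\rho$, which yields the bound on $\dot\alpha$. The remaining claims follow from $4\rho\le\eta$ and $\|p\|_{C^1}\le\eta$.

(c) On $[t_j,t_{j+1}]$ we have $\dot z_1=-\lambda z_1+w$. Hence

$$e^{\lambda\tau}z_1(t_{j+1})=z_1(t_j)\Big(1-\frac2\tau\int_{t_j}^{t_{j+1}}\sin^2\frac{\pi t}\tau\,dt\Big)=0 .$$

Afterwards $w$, $z_1$ and $p$ are all zero. ∎

We now introduce the adaptive law. It has one scalar state:

$$\hat\theta(0)=0,\qquad\dot{\hat\theta}=\begin{cases}\|u_b\|,&t\in\mathcal I,\\0,&t\notin\mathcal I.\end{cases} \tag{11}$$

On $\mathcal I$ we have $M\ddot x+N=u_b+d$, and Theorem 1(b) gives $\|x-g\|_{C^1}\le\rho_0$. Lemma 2 therefore shows that, from time $t_3$ onward,

$$\Theta+\bar\epsilon\le c_1(\hat\theta+\bar\epsilon),\qquad c_1=1+c_0(1+\tau). \tag{12}$$

Let $\hat\epsilon\ge0$ be the designer's bound for $\bar\epsilon$. For $t>t_3$, apply the unit control [13]

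$$u_s\in-K\operatorname{Sgn}(z_2),\qquad K=c_1\Big(a_0+2+\frac\rho\tau\Big)(\hat\theta+\hat\epsilon). \tag{13}$$

***Theorem 2 (Main result):*** Consider (1) under Property 1 and Assumptions 1 and 2, with the controller (6)–(8), (11), (13). For every admissible initial state, the conclusions of Theorem 1 hold and $u$ is bounded. If $\hat\epsilon\ge\bar\epsilon$, then

$$x(t)=x_r(t)\quad\text{and}\quad\dot x(t)=\dot x_r(t)\qquad\text{for all }t\ge T .$$

In that case $K\le c\,(1+\Theta+\hat\epsilon)$ for a design constant $c$, independently of the initial state.

***Proof:*** Since $u_s=0$ up to $t_3$, the solution reaches $t_3$ and $\hat\theta$ is finite. Thus $u_s$ is bounded and Theorem 1 applies.

Take $V_1=\frac12z_2^TMz_2$. For $t\ge t_2$, (9) and Theorem 1(b) give

$$\dot V_1=z_2^T\big(u_b+u_s+\Delta+\tfrac12Pz_2\big),\qquad\big\|\Delta+\tfrac12Pz_2\big\|\le(a_0+2)(\Theta+\bar\epsilon). \tag{14}$$

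Suppose $\hat\epsilon\ge\bar\epsilon$. By (12), $K\ge(a_0+2+\rho/\tau)(\Theta+\bar\epsilon)$. Since $z_2^Tu_b\le0$, for $t>t_3$ we have

$$\dot V_1\le-\frac\rho\tau\Theta\|z_2\|\le-\frac\rho\tau\sqrt\Theta\,\sqrt{2V_1}.$$

While positive, $\sqrt{2V_1}$ therefore decreases at rate at least $\rho\sqrt\Theta/\tau$. Its value at $t_3$ is at most $\rho\sqrt\Theta$. Hence $z_2=0$ on $[t_4,\infty)$, and Theorem 1(c) gives exact tracking from $t_5=T$.

It remains to bound the gain. On $\mathcal I$,

$$\rho\|u_b\|+z_2^Tu_b=\frac{\rho^2\|z_2\|}{\rho+\|z_2\|}\le\frac{\rho^2}2 .$$

Integrate this inequality, using (14) with $u_s=0$ and $V_1(t_2)\le\Theta\rho^2/2$. The result is

$$\hat\theta\le\tfrac12\rho(\tau+\Theta)+\tau(a_0+2)(\Theta+\bar\epsilon).$$

Substitution into (13) completes the proof. ∎

***Remark 2:*** The residual in [4] is a property of that controller and not only of its analysis. Take a constant reference and constant constraints. Under exact tracking, the leakage terms in its adaptive law drive the estimated weights to zero, so $u+f_e\to0$. The robot then cannot remain at a point where $G_x+F_x\ne0$.

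***Remark 3:*** If no bound on $\bar\epsilon$ is known, let $\hat\epsilon(t)$ increase continuously to infinity. Let $j\ge3$ be the first index with $\hat\epsilon(t_j)\ge\bar\epsilon$. The same argument, started at $t_j$, gives exact tracking from $t_{j+2}$. This time depends on the robot and the disturbance bound, but not on the initial state. The gain $K$ is then unbounded. The force is still essentially bounded, since it eventually equals $M\ddot x_r+N-f_e-d$ a.e.

The law (13) is discontinuous, which is undesirable during human contact. It can be replaced by a continuous one when derivatives are also controlled.

*Assumption 3:* The function $N$ is $C^1$. The networks approximating its entries in Assumption 2 also approximate their first partial derivatives within $\bar\epsilon$ on $\Omega$. The disturbance $d$ is $\bar\epsilon$-Lipschitz. The acceleration $\ddot x_r$ is Lipschitz with a known constant, on which design constants may now depend.

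By equivalence of norms on $\mathcal S$, the derivatives of $N$ on $\Omega$ are bounded by a design constant times $\Theta+\bar\epsilon$. For $t\ge t_3$, equations (6), (7), (9) and Theorem 1(b) bound $\|\ddot x\|$ and $\|\ddot\alpha\|$ by a design constant times $1+\|\dot z_2\|$. Moreover,

$$\dot\Delta=\dot d-\partial_xN\,\dot x-\partial_vN\,\ddot x-P\dot\alpha-M\ddot\alpha .$$

By (12), there is thus a design constant $c_2$ such that, whenever $\hat\epsilon\ge\bar\epsilon$, the known number $L=1+c_2(\hat\theta+\hat\epsilon)$ satisfies

$$\|M\|,\ \|P\|,\ \|\Delta\|\le L,\qquad\|\dot\Delta\|\le L(1+\|\dot z_2\|)\qquad\text{for a.e. }t\ge t_3. \tag{15}$$

Let $h=\tau/3$, $t_a=t_3+h$ and $t_b=t_3+2h$. Let $\chi(s)=s/\|s\|^{1/2}$, with $\chi(0)=0$. For $t\ge t_3$, set

$$u_s=-3L\min\{(t-t_3)/h,1\}\,z_2+u_t . \tag{16}$$

Here $u_t=0$ up to $t_b$. Afterwards it is the super-twisting term [19], [20]

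$$u_t=-\kappa\chi(z_2)+\zeta,\qquad\dot\zeta\in-\kappa^2\operatorname{Sgn}(z_2),\qquad\zeta(t_b)=\kappa\chi(z_2(t_b)). \tag{17}$$

To define $\kappa$, let $Q(s)$ be the Jacobian of $3Ls+s/(1-\|s\|^2/\rho^2)$. It is symmetric and satisfies $Q(s)\succeq3LI_n$ for $\|s\|<\rho$. At time $t_b$ the controller computes

$$Y=Lh+\int_{t_a}^{t_b}\|u_b+u_s\|\,dt,\qquad E_*=\max\Big\{2Lh,\frac{Y^2}{Lh^3}\Big\},$$

$$r=\|z_2(t_b)\|,\qquad r'=\frac{r+\rho}2,\qquad\bar Q=\max_{\|s\|\le r'}\|Q(s)\|,\qquad\mu=\frac1{8(L+4)},$$

and takes

$$\kappa=\max\Big\{L+\bar Q,\ \sqrt{\frac{E_*+L^2h}{r'-r}},\ \frac{32}{\mu h}\Big\}. \tag{18}$$

In particular, $\kappa\ge4L\ge4$. No lower bound on the inertia is used.

***Theorem 3:*** Consider (1) under Property 1 and Assumptions 1–3, with a constant $\hat\epsilon\ge\bar\epsilon$. Apply (6)–(8), (11) and (16)–(18). For every admissible initial state, the conclusions of Theorem 1 hold, the force $u$ is continuous and bounded, and $x=x_r$ on $[T,\infty)$.

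***Proof:*** Theorem 1 applies successively up to $t_3$, up to $t_b$, and beyond $t_b$. In particular $r<\rho$, so $\kappa$ is finite. The force is continuous by construction, and $s:=z_2$ is $C^1$. Put $E_0=\frac12\dot s^TM\dot s$. Wherever $M\dot s$ is differentiable,

$$\dot E_0=\dot s^T\tfrac d{dt}(M\dot s)-\tfrac12\dot s^TP\dot s. \tag{19}$$

*Step 1: $E_0(t_b)\le E_*$.* On $[t_a,t_b]$ we have $\frac d{dt}(M\dot s)=-Q\dot s+\dot\Delta$ a.e. By (15) and (19),

$$\dot E_0\le-\tfrac32L\|\dot s\|^2+L\|\dot s\|\le-L\|\dot s\|^2+L .$$

Thus $\tilde E=E_0+L(t_b-t)$ satisfies $\dot{\tilde E}\le-L\|\dot s\|^2$. If $E_0(t_b)\le2Lh$, there is nothing to prove. Otherwise $\tilde E\ge2Lh$ on the whole interval, and so

$$\tilde E\le2E_0\le\|M\dot s\|\,\|\dot s\| .$$

It follows that $\frac d{dt}\tilde E^{-1}\ge L\|M\dot s\|^{-2}$. By (9), $\int_{t_a}^{t_b}\|M\dot s\|\,dt\le Y$. Jensen's inequality now gives $E_0(t_b)^{-1}\ge Lh^3/Y^2$.

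*Step 2: An energy bound.* For $t\ge t_b$, let $E=E_0+\kappa^2\|s\|$. Almost everywhere on $\{s\ne0\}$,

$$\tfrac d{dt}(M\dot s)=-(Q+\kappa\chi'(s))\dot s-\kappa^2\frac s{\|s\|}+\dot\Delta . \tag{20}$$

The matrix $\chi'(s)$ is symmetric, with eigenvalues between $\frac12\|s\|^{-1/2}$ and $\|s\|^{-1/2}$. Equations (15), (19) and Young's inequality give

$$\dot E\le-\frac{\kappa\|\dot s\|^2}{2\|s\|^{1/2}}+L\|\dot s\|\le-\frac{\kappa\|\dot s\|^2}{4\|s\|^{1/2}}+\frac{L^2}\kappa\|s\|^{1/2}. \tag{21}$$

At a zero of $s$ with $E>0$ we have $\dot s\ne0$, so that zero is isolated. The functions $s$ and $\dot s$ are continuous, and they are locally absolutely continuous where $s\ne0$. Hence (21), and the inequalities in Step 3, can be integrated over intervals on which $E>0$. Since $\|s\|\le1$, Step 1 and (18) give

$$E\le E_*+\kappa^2r+L^2h\le\kappa^2r'\qquad\text{on }[t_b,t_4]. \tag{22}$$

*Step 3: Convergence.* Work in the region $0<E\le\kappa^2r'$, where $\|Q\|\le\bar Q$. Let $R=s^TM\dot s$. By (15), (18) and (20),

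$$\begin{aligned}\dot R&\le L\|\dot s\|^2+\big((\bar Q+L)\|s\|+\kappa\|s\|^{1/2}\big)\|\dot s\|-(\kappa^2-L)\|s\|\\&\le L\|\dot s\|^2+2\kappa\|s\|^{1/2}\|\dot s\|-\tfrac34\kappa^2\|s\|\\&\le(L+4)\|\dot s\|^2-\tfrac12\kappa^2\|s\| .\end{aligned}$$

Following the usual energy-plus-cross-term construction, take $V_2=E^{3/2}+\mu\kappa^2R$. Since $\kappa^2|R|\le\sqrt{2L}\,E^{3/2}$,

$$\tfrac12E^{3/2}\le V_2\le\tfrac32E^{3/2}.$$

Using (21), $E^{1/2}\ge\kappa\|s\|^{1/2}$ and $E_0\le\frac L2\|\dot s\|^2$, we obtain

$$\begin{aligned}\dot V_2&\le-\frac{\kappa^2}4\|\dot s\|^2-\frac{\mu\kappa^4}2\|s\|+\frac{3L^2}{2\kappa^2}E\\&\le-\frac{\mu\kappa^2}2E+\frac{3L^2}{2\kappa^2}E\le-\frac{\mu\kappa^2}4E .\end{aligned}$$

The last step uses $\kappa^4\ge256L^4\ge6L^2/\mu$. Since $E\ge\frac34V_2^{2/3}$, it follows that

$$\tfrac d{dt}V_2^{1/3}\le-\mu\kappa^2/16 .$$

By (22), $V_2^{1/3}(t_b)\le2\kappa$, and this inequality remains valid until $t_4$ or until $E$ vanishes. So $V_2$ reaches zero within time $32/(\mu\kappa)\le h$. It cannot leave zero, because it decreases whenever $0<E\le\kappa^2r'$.

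Thus $z_2=0$ on $[t_4,\infty)$, and Theorem 1(c) gives exact tracking. On that interval $u_s=\zeta=-\Delta$ is bounded, so $u$ is bounded. ∎

Finally, we examine whether the hypotheses can be weakened. Consider any causal controller

$$(u,\dot\xi)\in\mathcal U(t,Z_t),\qquad\xi(0)=\xi_0,$$

where $\xi$ is a finite-dimensional internal state and $Z_t(s)=(x,\dot x,\xi)(\min\{s,t\})$ is the history, with the supremum norm. The map $\mathcal U$ may depend on the entire task. Call the controller *locally bounded* if every point of its domain has a neighbourhood on which $\mathcal U$ is bounded. The controllers of Theorems 2 and 3 are of this kind.

Fix an admissible initial state. A controller *meets the deadline* for a family of robots if, for each member, solutions exist, extend to $[0,\infty)$, respect the constraints, and satisfy $x=x_r$ on $[T,\infty)$.

***Theorem 4:*** Take a task satisfying Assumption 1, with $k_{c_1}\le1$ on $[0,T]$ and $x_{r_1}>1$ at some later time. Let $M=I_n$ and $f_e=d=0$. Let $\psi$ be smooth, zero on $(-\infty,1]$ and positive elsewhere.

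(a) No locally bounded controller meets the deadline for the family $N=A\psi(x_1)e_1$, $A\ge0$.

(b) Let $\bar\epsilon>0$. No locally bounded controller whose force is a continuous function of $(t,Z_t)$ meets the deadline for the family $N=\bar\epsilon\tanh(A\psi(x_1))e_1$, $A\ge0$.

***Proof:*** Suppose such a controller exists, and let $t_*=\inf\{t:x_{r_1}(t)>1\}>T$. Fix a solution for $A=0$. Safety before $T$ and exact tracking after $T$ give $x_1\le1$ on $[0,t_*]$. On that interval, it is therefore a solution for every $A$. Extend it for each $A$. Every extension satisfies

$$x=x_r,\qquad u=\ddot x_r+N(x_r)\qquad\text{a.e. after }t_* . \tag{23}$$

Choose a neighbourhood of $(t_*,Z_{t_*})$ on which $\|u\|,\|\dot\xi\|\le U$. By (23) and the bound on $\dot\xi$, all extensions stay in it on an interval $[t_*,t_*+h_*]$ with $h_*>0$ independent of $A$. By the definition of $t_*$, $\psi(x_{r_1})$ is bounded below by a positive number on some subinterval. In case (a), (23) then contradicts $\|u\|\le U$ for large $A$.

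In case (b), continuity gives $u(t_*)=\ddot x_r(t_*)$. Shrink the neighbourhood and $h_*$ so that $\|u-\ddot x_r\|\le\bar\epsilon/2$ for every $A$. This again contradicts (23) for large $A$. ∎

***Remark 4:*** Each robot in (a) satisfies Assumption 2 for some $\bar\epsilon$, so Theorem 2 needs a known error bound. The same family is represented without error by the smooth basis $\{1,\psi\}$, so analyticity cannot be replaced by smoothness. The family in (b) satisfies Assumption 2 with a constant basis function and a common $\bar\epsilon$. Assumption 3 therefore cannot simply be deleted from Theorem 3.

## IV. EXAMPLE

We verify the hypotheses analytically for the planar two-link arm of [4], with $l_1=l_2=0.3$ m and joint angles $q_1,q_2$. No numerical simulation is reported.

Place the origin $0.3$ m above the base and take $X=[-0.22,0.22]^2$. Points of $X$ lie between $0.08$ m and $0.57$ m from the base, whereas singular configurations occur at distances $0$ and $0.6$ m. Each elbow branch of the inverse kinematics is therefore analytic on a slightly larger open box.

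Allow arbitrary link masses $m_1,m_2>0$, and the joint disturbance and friction term

$$F=\vartheta_1\cos q_1\sin q_2+\vartheta_2\cos^2q_1+\vartheta_3+D\dot q,$$

with arbitrary $\vartheta_1,\vartheta_2,\vartheta_3\in\mathbb R^2$ and $D\in\mathbb R^{2\times2}$. This includes the term used in [4].

Every entry of $M$, $P$ and $N$ is linear in these twelve parameters, with known analytic coefficient functions. Let $\mathcal S$ be the span of those functions. For $d=0$, the approximation conditions in Assumptions 2 and 3 hold with $\bar\epsilon=0$.

Consider tasks that satisfy Assumption 1 and have a known Lipschitz bound on $\ddot x_r$. By Theorem 3, one controller with continuous force respects the constraints and gives $x=x_r$ from time $T$, for all values of the twelve parameters. From then on, the operator feels exactly the admittance (2). By Theorem 2, the switching controller does the same in the presence of any unmeasured force with a known bound.

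## V. CONCLUSIONS

Given an analytic network with a known error and disturbance bound, and a reference with known margin and rate bounds, the practical fixed-time guarantee of [4] can be strengthened to exact tracking from a chosen time. That time is independent of the initial state, the inertia and the network weights, and the workspace constraints hold throughout. Additional derivative bounds permit a continuous force.

The probing motion and the constants in Lemma 2 depend only on design data, but our proof does not estimate them. The probing accelerations and control forces may be large. The probe also moves the robot off its reference, within the chosen tolerance, so we do not claim Lyapunov stability of zero error during that period. Quantitative versions of Lemma 2, and extensions to measurement noise and actuator limits, are left for future work.
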